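# Under Randomized ETH, Existence of Evolutionarily Stable Strategies Remains Hard to Decide When Uniform Noise Dwarfs the Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melissourgos and Spirakis showed that deciding whether a game has an evolutionarily stable strategy (ESS) stays hard when the three payoff values of their reduction move within short intervals. Games with independent uniform payoffs, however, have an ESS with high probability. We determine, up to a constant factor in the exponent, how wide the intervals can be when every payoff is perturbed independently and uniformly.

Let an $n\times n$ game have payoffs in $[0,1]$, and add noise uniform on $[0,\sigma]$ to each. Under the randomized Exponential Time Hypothesis (ETH), ESS existence has no polynomial-time algorithm for ranges $\sigma$ as large as $n^{c/(\log\log n)^{2/3}}$, where $c>0$ is a constant. Once $\sigma\ge n^{50/(\log\log n)^{2/3}}$, every game has an ESS with high probability after the perturbation. For constant or polylogarithmic $\sigma$, the same hypothesis gives the time complexity $n^{\Theta(\log n/\log\log n)}$.

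## 1 Introduction

### 1.1 Concepts of Stable Strategies and Noisy Payoffs

A population plays an *evolutionarily stable strategy* [13] if every sufficiently rare mutant does strictly worse than the residents. Some games have no such strategy, and recognizing them is hard in the worst case. Since payoffs in nature are noisy, it matters how much noise this hardness withstands. One might expect it to disappear once the noise exceeds the payoffs. A small example shows why it need not.

*An example.* Take $n$ types of individuals whose payoffs against each other are independent and uniform on $[0,\sigma]$, with $\sigma\ge1$. Almost surely, a type is a pure ESS exactly when its diagonal entry is the largest in its column. Some type has this property with probability tending to $1-1/e$.

Now add $1$ to every off-diagonal payoff. Each of them exceeds $\sigma$ with probability $1/\sigma$, so a pure ESS exists with probability at most $n(1-1/\sigma)^{n-1}$. This tends to zero even for $\sigma=\sqrt n$. Stability is decided near the top of the noise interval, where small bonuses matter.

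### 1.2 Previous Work

Etessami and Lochbihler [6] proved that ESS existence is NP-hard and coNP-hard. Nisan [15] strengthened this to coDP-hardness, and Conitzer [4] to $\Sigma_2^P$-completeness.

The closest work is that of Melissourgos and Spirakis [14]. They divide the payoffs of a reduction into three groups, and show that coNP-hardness survives when the common value of each group varies in an interval. On a graph with vertex set $V$, two of the three intervals are shorter than $|V|^{-2}$. They suggest that hardness may also survive a smoothed analysis in the sense of Spielman and Teng [16].

They contrast this with a theorem of Hart, Rinott and Weiss [9]: games with independent, identically distributed, light-tailed payoffs have an ESS of support size two with probability tending to one. Large supports in random models were studied by Kingman [11], Haigh [8], and Kontogiannis and Spirakis [12]. From that line of work we take the idea that large supports are rare because their payoff matrices must satisfy a definiteness condition.

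Boodaghians, Brakensiek, Hopkins and Rubinstein [2] proved that finding a Nash equilibrium is PPAD-hard, under randomized reductions, when the independent noise is a small constant fraction of the payoff range. Like them, we replace each strategy by many copies. We also use strategies that punish a support for omitting part of a solution, a device familiar from Conitzer and Sandholm [5].

### 1.3 Our Results

We perturb every entry of a matrix in $[0,1]^{n\times n}$ by independent noise, uniform on $[0,\sigma]$. The range $\sigma(n)$ is non-decreasing and efficiently computable. Theorem 3 proves the following, for an absolute constant $c>0$.

1. If $\sigma\le n^{c/(\log\log n)^{2/3}}$, then under the randomized ETH, deciding ESS existence needs time $n^{\Omega(\log n/\log(\sigma+\log n))}$. As in [14], the unperturbed games have only three payoff values.
2. If $\sigma\ge n^{50/(\log\log n)^{2/3}}$, then an ESS exists with high probability, whatever the unperturbed game. So the range in item 1 can be improved only in the constant $c$.
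3. The problem can be solved with high probability in time $n^{O(\log n/\log\log n)}$. This matches item 1 for constant and polylogarithmic $\sigma$.

We depart from [14] in two ways, and both are necessary at these ranges. First, our perturbations are random, because an arbitrary perturbation of range $1$ can make any game constant. Second, our hardness is quasi-polynomial, because by item 3, NP- or coNP-hardness would put NP in randomized quasi-polynomial time.

Section 2 gives the reduction, and Section 3 shows where all such reductions must stop. Section 4 proves the main theorem, and Section 5 lists open questions.

### 1.4 Definitions and Notation

Logarithms are natural, and $\Lambda=\log\log n$. We write $J$ for the all-ones matrix, $\mathbf 1$ for the all-ones vector, and $C_S$ for the principal submatrix of $C$ on $S$. Norms are Euclidean or operator norms. Throughout, $n$ is sufficiently large. *With high probability* (whp) means with probability $1-o(1)$, uniformly over the unperturbed games under consideration.

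**Background from complexity theory.** A *range* is a non-decreasing function $\sigma=\sigma(n)$ with positive rational values, computable in time polynomial in $n$. A *base matrix* is a matrix $A\in[0,1]^{n\times n}$. Its *perturbed game* is the symmetric two-player game with payoff matrix $B=A+\sigma U$, where the entries of $U$ are independent and uniform on $[0,1]$.

**Definition 1 ($\sigma$-ESS problem).** An algorithm solves $\sigma$-ESS if, for all large $n$ and every base matrix, it decides whether the perturbed game has an ESS with probability at least $2/3$. It reads binary digits of the entries of $B$ in order. The probability is over $U$ and the algorithm's coins.

**Definition 2 (Randomized ETH).** This hypothesis says that, for some $\beta>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\beta N})$.

By the sparsification lemma [10], counting variables instead of clauses gives an equivalent hypothesis.

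**Background from game theory.** A mixed strategy $x$ is an ESS if it is a best response to itself and $x^TBy>y^TBy$ for every other best response $y$ to $x$. We work with the *cost matrix*
$$C=\frac{(1+\sigma)J-B}{\sigma}=Y+\frac{J-A}{\sigma},\qquad Y=J-U .$$
Its entries are independent, and each is uniform on an interval $[d,d+1]$ with $0\le d\le1/\sigma$.

**Definition 3 (Stable matrix).** A square matrix $X$ is *stable* if $z^TXz>0$ for every $z\ne0$ with $\sum_i z_i=0$.

Principal submatrices of stable matrices are stable. The following criterion is standard [1, 7].

**Lemma 1.** *If $x$ is an ESS with support $S$, then $C_S$ is stable and there is a $v$ with $(Cx)_i=v$ for $i\in S$ and $(Cx)_i\ge v$ for $i\notin S$. Conversely, these conditions imply that $x$ is an ESS if all the inequalities are strict.*

*Proof.* The condition on $Cx$ says that $x$ is a best response to itself. For a best response $y=x+z$ we have $x^TBy-y^TBy=\sigma z^TCz$. Every strategy supported in $S$ is a best response, and there are no others when the inequalities are strict. ∎

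## 2 Reductions Robust Under Noise

**Definition 4 (Robust reduction under noise).** A map from instances of a decision problem to base matrices is *robust under noise of range $\sigma$* if, whp, the perturbed game has an ESS exactly when the instance is a "yes" instance.

### 2.1 Stable Matrices Are Rare

A *down-set* is a compact convex set $K\subset\mathbb R_{\ge0}^s$ of positive volume such that $y\in K$ and $0\le y'\le y$ imply $y'\in K$. Its *extents* are $h_j=\max_{y\in K}y_j$. Let $q(K)$ be the probability that an $s\times s$ matrix with independent rows, uniform on $K$, is stable.

**Lemma 2.** *There is an absolute constant $\kappa>0$ such that the following hold for all large $s$ and all down-sets $K\subset\mathbb R^s_{\ge0}$.*

*(a) $q(K)\le\exp(-\kappa s^{3/2})$.*

*(b) If $K$ is a cube, then $q(K)\le s^{-s^2/5}$.*

*(c) If $R>1$ and two of the extents are at most $(\max_jh_j)/R$, then $q(K)\le14s/\sqrt R$.*

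*Proof.* Let $X$ be the random matrix and put $\Phi=X+X^T$. Let $\mu$ be the centroid of $K$, and order the indices so that $\mu_1\ge\dots\ge\mu_s$. Put $Z_{ij}=X_{ij}/\mu_j$.

The rows of $Z$ are uniform on a down-set $K'$ with centroid $\mathbf 1$. Hence $[0,1]^s\subseteq K'$, and $Z$ has density at most $1$. Jensen's inequality gives
$$1\ge\int_{K'}e^{-\sum_jz_j}\,dz\ge e^{-s}\operatorname{vol}K' .$$
If $Q$ is the projection of $K'$ on a set of coordinates, then by convexity $K'$ contains the product of $Q/2$ with a cube of side $1/2$ in the other coordinates. So $\operatorname{vol}Q\le(2e)^s$.

Put $m=s-1$. We first show that for every $T>0$,
$$\Pr[X\text{ stable},\ \operatorname{tr}Z\le T]\le(2e)^{s^2}\left(\frac{48T}{m^{3/2}}\right)^{\binom m2}.\tag{1}$$

Fix the entries $Z_{ij}$ with $j\ge i-1$, subject to $\operatorname{tr}Z\le T$. They range over a set of volume at most $(2e)^{s^2}$. Call the other entries *free*.

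In the basis $e_a-e_{a+1}$, stability means that the $m\times m$ matrix
$$H_{ab}=\Phi_{ab}+\Phi_{a+1,b+1}-\Phi_{a+1,b}-\Phi_{a,b+1}$$
is positive definite. Its diagonal is already fixed, and we may assume it positive. Moreover $H_{aa}\le\mu_ad_a$, where $d_a=2(Z_{aa}+Z_{a+1,a+1})$ and $\sum_ad_a\le4T$.

For $a<b$, the entry $H_{ab}$ is $-\mu_aZ_{b+1,a}$ plus terms involving fixed entries and free entries nearer the diagonal. The map from the free entries to $(H_{ab})_{a<b}$ is therefore triangular, with absolute determinant $\prod_{a<b}\mu_a$.

Let $\omega_m$ be the volume of the set of positive definite $m\times m$ matrices with unit diagonal. The free entries that make $X$ stable have volume at most
$$\omega_m\prod_{a<b}\frac{\sqrt{H_{aa}H_{bb}}}{\mu_a}\le\omega_m\prod_{a<b}\sqrt{d_ad_b}\le\omega_m\left(\frac{4T}m\right)^{\binom m2}.$$

To bound $\omega_m$, build the matrix column by column. Given its leading $j\times j$ block, whose determinant is at most $1$, the next column lies in an ellipsoid of volume at most that of the unit $j$-ball. This is at most $(2\pi e/j)^{j/2}\le(2\pi e/m)^{j/2}e^{m/2}$. Multiplying over $j<m$ gives $\omega_m\le(12/\sqrt m)^{\binom m2}$, and (1) follows.

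(a) The function $g(t)=\Pr[Z_{ii}\ge t]$ is log-concave by the Brunn–Minkowski inequality. Also $g(0)=1$, and $g(3)\le1/3$ by Markov's inequality. Thus $g(3j)\le3^{-j}$ for integers $j\ge0$, and
$$\mathbb E\,e^{Z_{ii}/6}\le\sum_{j\ge0}e^{(j+1)/2}3^{-j}<4 .$$
The diagonal entries are independent, so $\Pr[\operatorname{tr}Z>T]\le4^se^{-T/6}$. Choose $T=(2e^2)^{-4}m^{3/2}/48$. Since $\binom m2\ge s^2/4$, the bound (1) is at most $e^{-s^2}$. Adding the two bounds proves (a).

(b) For a cube, $\operatorname{tr}Z\le2s$. So (1) gives $q(K)\le s^{-(1/4-o(1))s^2}$.

(c) Let $h=h_p$ be the largest extent, and let $h_a,h_b\le h/R$ with $a\neq b$. For $f=e_p-e_b$ and $f'=e_a-e_b$ we have $f^T\Phi f\le4h$ and $f'^T\Phi f'\le4h/R$. If $X$ is stable, Cauchy–Schwarz gives $|f^T\Phi f'|\le4h/\sqrt R$. The number $f^T\Phi f'$ is within $3h/R$ of $X_{ap}-X_{bp}$. Hence
$$|X_{ap}-X_{bp}|\le7h/\sqrt R.$$
These two entries are independent. Each has density at most $s/h$, because $K$ contains the cone with apex $he_p$ over the section $\{y_p=0\}$, which is its largest section in that direction. This proves (c). ∎

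**Corollary 1.** *For every range and every base matrix, whp every ESS of the perturbed game has support smaller than $\lceil10\log n/\Lambda\rceil$.*

*Proof.* Let $s$ be this number. The entries of $C$ lie in $[0,1+1/\sigma]$ and have density at most $1$, and $1/\sigma=O(1)$. By Lemma 2(b), the expected number of stable principal submatrices of order $s$ is at most $n^s(1+1/\sigma)^{s^2}s^{-s^2/5}\le n^{-s/2}$. ∎

### 2.2 A Reduction from the CLIQUE Problem to $\sigma$-ESS

Put
$$\varepsilon=\frac1{\max\{\sigma,\lceil\log n\rceil\}},\qquad \ell=\frac{\log n}{\log(1/\varepsilon)},\qquad \eta=\lceil\log n\rceil^{-3}.$$
Then $\varepsilon^\ell=1/n$, $(\log n)^\ell\le n$ and $\ell\le\log n\le1/\varepsilon$.

Let $G$ be a $k$-partite graph with at most $n^{1/4}$ vertices, where $1\le k\le\ell/50$. The game has two kinds of strategies.

- *Copies.* Each vertex has $\lfloor n^{1/4}\rfloor$ copies. Two copies are adjacent when their vertices are. Let $W_a$ be the set of copies from part $a$, and let $W=\bigcup_aW_a$. Thus $|W|\le\sqrt n$.
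- *Guards.* The other $n-|W|$ strategies are divided as evenly as possible into classes $P_1,\dots,P_k$.

Define a matrix $D$ of penalties as follows.

- For a copy $i$, let $D_{ij}=0$ if $j=i$ or $j$ is an adjacent copy. Let $D_{ij}=1$ otherwise.
- For a guard $i\in P_a$, let $D_{ii}=1$ and $D_{ij}=\eta$ for $j\in W_a$. Let $D_{ij}=0$ otherwise.

The base matrix is $A(G)=J-\sigma\varepsilon D$. It takes three values, and its cost matrix is $C=Y+\varepsilon D$.

The idea is that guards are so numerous that the noise makes one of them a successful invader, unless the population puts substantial weight on every $W_a$. Their own diagonal penalty prevents them from forming small stable populations, and Lemma 2 rules out large ones.

**Theorem 1.** *There is an absolute constant $c>0$ such that this reduction is robust for every range satisfying $\sigma\le n^{c/\Lambda^{2/3}}$ for large $n$. That is, for $G$ and $k$ as above, whp the perturbed game of $A(G)$ has an ESS if and only if $G$ has a clique of size $k$.*

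*Proof.* The hypothesis gives $\ell\ge\Lambda^{2/3}/c$. We take $c\le1/50$ so small that $2(50c)^{3/2}\le\kappa/4$.

**Claim 1.** *If $G$ has a $k$-clique, then whp there is an ESS.*

Put $\gamma=\varepsilon\eta/5$, so that $\gamma/(2k)\ge\varepsilon^5$. For $a=1,\dots,k$ in turn, choose a copy $i_a$ of the clique's vertex in part $a$ such that
$$Y_{i_ai_a}\in[\gamma,2\gamma],\qquad Y_{i_ai_b},\,Y_{i_bi_a}\le\gamma/(2k)\quad(b<a).$$
Each candidate is tested on fresh entries and passes with probability at least $\varepsilon^{10k}\ge n^{-1/5}$. There are $\lfloor n^{1/4}\rfloor$ candidates in each step, so whp all $k$ steps succeed.

Let $S=\{i_1,\dots,i_k\}$. Then $C_S=Y_S$. Its symmetric part is strictly diagonally dominant with positive diagonal, so it is stable. The map
$$w\mapsto\Big(\big(\gamma-\textstyle\sum_{j\in S\setminus\{i\}}C_{ij}w_j\big)/C_{ii}\Big)_{i\in S}$$
sends $[1/4,1]^S$ into itself. It therefore has a fixed point $w$, and $C_Sw=\gamma\mathbf 1$.

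Every $i\notin S$ lies in some $W_a$ or $P_a$, and then $D_{ii_a}\ge\eta$. Hence $\sum_{j\in S}C_{ij}w_j\ge\varepsilon\eta/4>\gamma$. By Lemma 1, normalizing $w$ gives an ESS. This proves Claim 1.

From now on, suppose that $G$ has no $k$-clique. For $1\le s\le\log n$, let $\Gamma_s$ consist of $0$ and those numbers
$$\frac1{8s^2}\Big(1+\frac1{8s}\Big)^p,\qquad p=0,1,2,\dots,$$
that are at most $n^3$. Then $|\Gamma_s|\le40s\log n$. For a set $S$ of $s$ strategies and a vector $u\in\Gamma_s^S$, define the down-set
$$K_u=\{y\in[0,1+\varepsilon]^S:\ u\cdot y\le1\}.$$
For $1\le a\le k$, let $\mathcal E(S,a,u)$ be the event that

1. $C_S$ is stable and all its rows lie in $K_u$, and
2. every guard $i\in P_a\setminus S$ has $\sum_{j\in S}Y_{ij}u_j>1-1/(2s)$.

**Claim 2.** *Whp, every ESS has a support $S$ of size at most $\log n$ for which some $\mathcal E(S,a,u)$ holds. Moreover, $u$ can be chosen with $u_j\le1/\varepsilon$ for all guards $j\in S$.*

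Whp all entries of $C$ are at least $n^{-3}$ and the conclusion of Corollary 1 holds. Assume both. Let $x$ be an ESS with support $S$ of size $s$, take $v>0$ from Lemma 1, and put $w=x/v$. Then $C_Sw=\mathbf 1$, so every $w_j\le n^3$.

Call $j$ *heavy* if $w_j>1/\varepsilon$. For heavy $j$ and $i\in S$, the inequality $\varepsilon D_{ij}w_j\le1$ gives $D_{ij}<1$. Thus heavy strategies are copies and are pairwise adjacent. As $G$ has no $k$-clique, some $W_a$ contains no heavy strategy. Every $i\in P_a\setminus S$ then satisfies
$$\sum_{j\in S}Y_{ij}w_j\ge1-\varepsilon\eta\sum_{j\in S\cap W_a}w_j\ge1-\eta s\ge1-\frac1{8s}.$$

Round each $w_j$ down to $u_j\in\Gamma_s$. Condition 1 holds because $u\le w$. Since $w_j\le(1+\frac1{8s})u_j+\frac1{8s^2}$, we also get $\sum_jY_{ij}u_j\ge1-\frac3{8s}$, which gives condition 2. This proves Claim 2.

**Claim 3.** *Whp none of the events allowed by Claim 2 occurs.*

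Let $F=\operatorname{vol}K_u$. Condition 1 has probability at most $q(K_u)F^s$, since $C_S$ has density at most $1$.

Let $\rho=\min\{1-\frac1{2s},\frac1{1+\varepsilon}\}$. Because $\varepsilon s\le1$, we have $\rho^s\ge1/3$. The set $\rho K_u$ lies in the unit cube, and a guard whose noise vector on $S$ lies in it violates condition 2. There are at least $n/(3k)$ guards in $P_a\setminus S$. So condition 2 has probability at most $e^{-nF/(9k)}$.

The two conditions concern different rows and are independent. Using $y^se^{-y}\le s!$, we obtain
$$\Pr[\mathcal E(S,a,u)]\le q(K_u)F^se^{-nF/(9k)}\le q(K_u)\,s!\left(\frac{9k}n\right)^s.\tag{2}$$

*Case 1: $s\le\ell/50$ and $S$ contains only guards.* All $u_j\le1/\varepsilon$, so $K_u\supseteq[0,\varepsilon^2]^S$ and $F\ge n^{-1/25}$. Condition 2 then has probability at most $\exp(-n^{0.9})$. There are only $n^{O(\log n)}$ triples $(S,a,u)$, so the total is $o(1)$.

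*Case 2: $s\le\ell/50$ and $S$ meets $W$.* There are at most $n^{s-1/2}/(s-1)!$ such sets, and $9k|\Gamma_s|\le(\log n)^3$. By (2), the total for each $s$ is at most
$$ks\,n^{-1/2}(\log n)^{3s}\le ks\,n^{-1/2+3/50}.$$
The sum over $s$ is $o(1)$.

*Case 3: $\ell/50<s\le\log n$.* Now $k\le s$ and $\Lambda\le(50cs)^{3/2}$. By (2), the total for each $s$ is at most $s(9s)^s\sum_uq(K_u)$.

The extents of $K_u$ are $h_j=\min\{1+\varepsilon,1/u_j\}$. Put $h=\max_jh_j$ and $R=e^{s^3}$. Call $u$ *balanced* if at most one extent is at most $h/R$. By Lemma 2(c), the unbalanced vectors contribute at most
$$|\Gamma_s|^s\cdot14s\,e^{-s^3/2}=\exp\big(O(s^{5/2})-s^3/2\big)$$
to $\sum_uq(K_u)$.

To count the balanced vectors, first choose the value $\min_ju_j$, which determines $h$. Next choose one exceptional coordinate and its value. Every other coordinate is either zero or satisfies $h/R\le1/u_j\le8s^2h$. (The upper bound holds because either $1/u_j=h_j$, or $h_j\ge1$ and $1/u_j\le8s^2$.) This leaves at most $2+9s\log(8s^2R)\le s^5$ values per coordinate. Hence there are at most $s|\Gamma_s|^2s^{5s}$ balanced vectors.

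By Lemma 2(a) and the choice of $c$, the total for each $s$ is at most
$$\exp\big(2\Lambda+O(s\log s)-\kappa s^{3/2}\big)\le\exp(-\kappa s^{3/2}/2).$$
Since $\ell\to\infty$, the sum over $s>\ell/50$ is $o(1)$. This proves Claim 3, and with it the theorem. ∎

## 3 Extending the Range Beyond All Robust Reductions

We now show that a somewhat wider range creates an ESS for every base matrix. We follow [9] in using a moment method and the independence of disjoint supports. Our supports must grow with $n$, so we first need a large set of positive definite matrices.

We use the theorem of Yin, Bai and Krishnaiah [17]: an $r\times r$ matrix of independent copies of a fixed random variable with mean $0$, variance $1$ and finite fourth moment has norm $(2+o(1))\sqrt r$ in probability.

**Lemma 3.** *For all large $r$ there is a set $\mathcal M$ of $r\times r$ matrices, of volume at least $(r!)^{-r}e^{-15r^{3/2}}$, such that every $M\in\mathcal M$ has entries at least $r^{-2}$, has row sums at most $1$, and satisfies $z^TMz\ge r^{-1/2}\|z\|^2$ for all $z$.*

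*Proof.* Let $E_{ij}$, for $1\le i\le r$ and $0\le j\le r$, be independent exponential variables of mean $1$. Put $\xi_i=\sum_{j=0}^rE_{ij}$ and $E=(E_{ij})_{i,j\ge1}$. The rows of $M_0=\operatorname{diag}(\xi)^{-1}E$ are independent and uniform on the simplex $\{y\ge0:\sum_jy_j\le1\}$, which has volume $1/r!$. We have
$$M_0-J/r=\operatorname{diag}(\xi)^{-1}\big[(E-J)+(\mathbf 1-\xi/r)\mathbf 1^T\big].$$

With probability tending to one, all $\xi_i\ge r/2$ and $\|E-J\|\le3\sqrt r$. The rank-one term has expected squared norm $r+2$, so its norm exceeds $3\sqrt r$ with probability at most $1/4$. Thus $\|M_0-J/r\|\le12/\sqrt r$ with probability at least $1/2$. In that case $z^TM_0z\ge-12r^{-1/2}\|z\|^2$.

Let $\mathcal M$ be the image of these matrices under
$$M_0\mapsto(1-14r^{-1/2})M_0+13r^{-1/2}I+r^{-2}J.$$
The three properties follow directly. The volume is at least $\frac12(r!)^{-r}(1-14r^{-1/2})^{r^2}$. ∎

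**Theorem 2.** *There is an absolute constant $r_0$ such that the following holds for all large $n$. Let $r$ be an integer with $r_0\le r\le(\Lambda/40)^{2/3}$, and let $\sigma\ge n^{4/r}$. Then for every base matrix, the perturbed game has an ESS of support size $r+1$ with probability at least $1-5/\sqrt{\log n}$.*

*Proof.* Put $s=r+1$. A *scale* is an integer power of two $b\in[n^{-3/r},n^{-2/r}]$. The number of scales is between $(\log n)/r$ and $\log n$. For each scale, define $t$ by $bt^r=r!/n$. Then
$$b/t\le n^{-1/r}<\frac1{2r^2},\qquad t^r\le n^{-1/2}.\tag{3}$$

Let $\mathcal X_b$ be the set of matrices $X$, indexed by $0,\dots,r$, obtained as follows. Choose
$$(X_{ij})_{i,j\ge1}\in t\mathcal M,\qquad X_{0j}\in\Big[\frac t{r^2},\frac{2t}{r^2}\Big]\ \ (j\ge1),\qquad X_{00}\in\Big[b+\frac br,\ b+\frac{2b}r\Big].$$
Put $L_{ij}=X_{ij}-X_{0j}$ for $i,j\ge1$. Then choose $u\in\frac bt[1-\frac1r,1]^r$ and set $X_{i0}=X_{00}-(Lu)_i$ for $i\ge1$.

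Lemma 3 gives, for all $z\in\mathbb R^r$,
$$z^TLz\ge t(r^{-1/2}-2/r)\|z\|^2\ge(t/r)\|z\|^2.\tag{4}$$

The vector $w=(1,u)$ satisfies $Xw=\theta\mathbf 1$, where
$$\theta=X_{00}+\sum_{j\ge1}X_{0j}u_j\in\Big[b+\frac br,\ b+\frac{4b}r\Big].$$
Since $0\le\sum_{j\ge1}X_{ij}u_j\le b$, column $0$ has entries in $[b/r,2b]$. By (3), all entries of $X$ lie in $[b/r,t]\subseteq[1/\sigma,1]$. On this interval every entry of $C$ has density exactly $1$, whatever the base matrix.

**Claim 1.** *Every $X\in\mathcal X_b$ is stable, and $\operatorname{vol}\mathcal X_b\ge n^{-s}e^{-16r^{3/2}}$.*

Let $(z_0,z)$ be a non-zero vector with coordinate sum zero, so that $|z_0|\le\sqrt r\|z\|$. By (3) and (4), the quadratic form of $X$ at this vector is
$$z^TLz+z_0\sum_{i\ge1}z_i(X_{i0}-X_{00})\ge(t/r-2rb)\|z\|^2>0.$$
Also (4) implies $|\det L|\ge(t/r)^r$. Multiplying the volumes of the successive choices gives
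$$\operatorname{vol}\mathcal X_b\ge t^{r^2}\operatorname{vol}\mathcal M\cdot\Big(\frac t{r^2}\Big)^r\cdot\frac br\cdot\Big(\frac b{r^2}\Big)^r=\Big(\frac{r!}n\Big)^sr^{-4r-1}\operatorname{vol}\mathcal M .$$
Lemma 3 now proves the claim.

The sets $\mathcal X_b$ are disjoint, because $b<X_{00}<2b$. Let $\mathcal X$ be their union, and put $\nu=\binom ns\operatorname{vol}\mathcal X$. Then
$$\nu\ge(\log n)\,e^{-20r^{3/2}}\ge\sqrt{\log n}.$$

Index each $s$-set $S$ of strategies in increasing order. Call $S$ *good* if $C_S\in\mathcal X$ and $\sum_{j\in S}C_{ij}w_j>\theta$ for every $i\notin S$, where $w$ and $\theta$ are those of $C_S$. By Lemma 1, a good set supports an ESS. Let $\Xi$ be the number of good sets.

**Claim 2.** $\mathbb E\,\Xi\ge\nu/2$.

Condition on $C_S\in\mathcal X_b$. An outside row is non-negative and has density at most $1$. It therefore violates its inequality with probability at most the volume of $\{y\ge0:w\cdot y\le\theta\}$, which is
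$$\frac{\theta^s}{s!\prod_ju_j}=O\Big(\frac{bt^r}{s!}\Big)=O\Big(\frac1{rn}\Big).$$
For large $r_0$ this is at most $1/(2n)$. A union bound over the outside rows proves the claim.

**Claim 3.** $\operatorname{Var}\Xi\le(1+o(1))\nu$.

Whether $S$ is good depends only on the columns in $S$, so disjoint sets contribute no covariance. The pairs $S=S'$ contribute at most $\nu$.

Now condition on $C_S$, let $|S\cap S'|=j$ with $1\le j\le r$, and fix a scale $b$. For $C_{S'}\in\mathcal X_b$ to hold, each of the $s-j$ new rows must lie in a box of volume $2bt^r=2r!/n$. In addition, the $j(s-j)\ge r$ new entries of the shared rows must be at most $t$. By (3), the latter has probability at most $n^{-1/2}$.

So the conditional expected number of such $S'$ with $C_{S'}\in\mathcal X$ is at most
$$\log n\sum_{j=1}^r\binom sjn^{s-j}\Big(\frac{2r!}n\Big)^{s-j}n^{-1/2}\le(4r!)^s\,n^{-1/2}\log n=o(1).$$
Overlapping pairs thus contribute $o(\nu)$, which proves the claim.

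Chebyshev's inequality now gives $\Pr[\Xi=0]\le5/\nu$. ∎

## 4 Our Main Result

Recall that $\ell=\log n/\log\max\{\sigma,\lceil\log n\rceil\}$.

**Theorem 3.** *There are absolute constants $c,\delta>0$ such that the following hold for every range $\sigma$. Conditions on $\sigma$ are required for all large $n$.*

*(i) If $\sigma\le n^{c/(\log\log n)^{2/3}}$, then under the randomized ETH no algorithm solves $\sigma$-ESS in time $O(n^{\delta\ell})$. This holds even if the base matrix has three values and is given to the algorithm.*

*(ii) If $\sigma\ge n^{50/(\log\log n)^{2/3}}$, then for every base matrix the perturbed game has an ESS whp. So the constant answer "yes" solves $\sigma$-ESS.*

*(iii) Some algorithm solves $\sigma$-ESS in time $n^{O(\log n/\log\log n)}$, with error probability $o(1)$.*

*Proof.* (i) Suppose that such an algorithm exists. We use the standard grouping reduction from satisfiability to CLIQUE (cf. [3]).

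Given a 3-CNF formula with a large number $N$ of clauses, find the least $n\ge3$ with $\ell\log n\ge1000N$. Since $\sigma$ is non-decreasing, minimality gives $\ell\log n\le2000N$. Since $\ell\to\infty$, we have $n=2^{o(N)}$.

Let $k=\lfloor\ell/50\rfloor\ge\ell/60$, and divide the clauses evenly into $k$ groups. Part $a$ of the graph $G$ consists of the assignments to the variables of group $a$ that satisfy its clauses. Join assignments from different parts when they agree on their common variables. Then $G$ has a $k$-clique exactly when the formula is satisfiable. As $N/k\le0.06\log n$, the graph has at most $k\,7^{\lceil N/k\rceil}\le n^{1/4}$ vertices.

Run the algorithm on the perturbed game of $A(G)$. If its time bound is $T$, draw $T+n$ random digits of each $U_{ij}$. These determine the first $T$ fractional digits of every payoff, unless some payoff lies within $n2^{-T-n}$ of a multiple of $2^{-T}$. That event has probability $O(n^32^{-n})$.

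By Theorem 1, the answer decides satisfiability with probability at least $2/3-o(1)$. The total time is $(nT)^{O(1)}=2^{O(\delta N)+o(N)}$, with an absolute constant in the exponent. For small $\delta$ this contradicts the randomized ETH.

(ii) Apply Theorem 2 with $r=\lfloor(\Lambda/40)^{2/3}\rfloor$, noting that $4\cdot40^{2/3}<50$.

(iii) By Corollary 1, it suffices to examine all sets $S$ of fewer than $\lceil10\log n/\Lambda\rceil$ strategies. Test stability by the leading principal minors of the form $-B_S-B_S^T$ in the basis $e_a-e_{a+1}$. If $C_S$ is stable, the system $B_Sx=v\mathbf 1$, $\sum_jx_j=1$ has a unique solution. Use Cramer's rule to test whether $x>0$ and $(Bx)_i<v$ for all $i\notin S$.

Each test asks for the signs of integer polynomials of degree $O(\log n)$ in the payoffs. None of them is identically zero, as one sees by taking $B_S=-I$ and all other entries zero. So almost surely none vanishes, and by Lemma 1 the tests recognize exactly the supports of ESSs.

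It remains to bound the precision. A non-zero integer polynomial of degree $d$ in the payoffs has absolute value at least $2^{-nd}$, except with probability at most $2d\,2^{-n}/\sigma$. To see this, factor it in one variable and apply induction to the leading coefficient. Each linear factor is smaller than $2^{-n}$ in modulus with probability at most $2\cdot2^{-n}/\sigma$. By a union bound over the $n^{O(\log n)}$ tests, whp polynomially many digits determine all the signs. ∎

**Corollary 2.** *Assume the randomized ETH. For every range $\sigma\le(\log n)^{O(1)}$, including every positive rational constant, the time complexity of $\sigma$-ESS is $n^{\Theta(\log n/\log\log n)}$.*

*Proof.* For these ranges $\ell=\Theta(\log n/\log\log n)$, so parts (i) and (iii) match. ∎

## 5 Conclusions and Further Work

Under the randomized ETH, ESS existence remains hard under smoothed analysis with uniform noise, as suggested in [14]. The hardness persists when the noise is far larger than the payoffs. It gives way to the high-probability existence of [9] when $\log\sigma$ is of order $\log n/(\log\log n)^{2/3}$.

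Three questions remain open. We have not determined the constant in this threshold. For ranges between polylogarithmic and the threshold, we do not know whether time $n^{O(\ell)}$ suffices in general. Finally, our proofs use the endpoint of the uniform distribution, so locating the threshold for Gaussian noise requires a different argument.
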